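# The Communication Cost of Stochastic Localization: Tight Worst-Case Bounds for Broadcasting Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how many bits $K$ sensors must broadcast, in the worst case, to choose among $N$ release scenarios with exponentially small error. The distributed rule of Locke and Paschalidis takes $N-1$ bits and guarantees an error exponent $\epsilon^*$. For $N\ge 2K\log^2K$, we show that the least number of bits that guarantees $\epsilon^*$ on all instances is $\Theta(K\log^2(N/K))$. Accepting any positive fraction of $\epsilon^*$ does not lower this order. If the sensors are conditionally independent, the scenarios are simple, and $N\ge K^2$, the same order of bits secures a fraction $1-1/N$ of the optimal *centralized* exponent. The lower bound holds for simple Markov scenarios on $O(K\log^3N)$ symbols and for composite scenarios with binary sensors. It rests on a new family of disjoint subcubes, which extends the optimal two-party clique versus independent set bound to $K$ parties with the optimal factor $K$.

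**Index Terms—** Source localization, composite hypothesis testing, large deviations, data fusion, communication complexity.

## I. INTRODUCTION

Locating a chemical, biological, radiological, or nuclear release requires combining the observations of many sensors. The number of candidate scenarios grows with the resolution of the search, while the radio budget of the sensors does not.

Locke and Paschalidis [1] describe each of $N$ scenarios by a finite family of Markov laws at each of $K$ sensors. Their distributed rule is a sequence of Generalized Likelihood Ratio Tests (GLRTs). Each test compares two scenarios at the sensor best suited to that pair. Over a broadcast channel, the rule takes $N-1$ one-bit messages. Its guaranteed error exponent, $\epsilon^*$, is the objective of their sensor placement program. They also propose a centralized rule, which is usually more accurate in their experiments but pools the information of all sensors.

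The distributed rule might therefore be improved in two ways: it could send fewer bits, or it could reach a larger exponent. We show that both are possible and prove a matching limit. All bounds concern a hard budget on the total number of broadcast bits. Our contributions are as follows.

1. The exponent $\epsilon^*$ can be attained with $O(K\log^2(N/K))$ bits for $N\ge2K$, whatever the dependence among the sensors (Theorem IV.1).
2. For conditionally independent sensors, a fraction $1-\gamma$ of the optimal centralized exponent can be attained with $O(K\log W\log(W/\gamma))$ bits. Here $W$ counts the parametrizations of all scenarios, so $W=N$ for simple scenarios (Theorem IV.2).
3. For $N\ge2K\log^2K$ and every $\alpha>0$, there is an instance with simple scenarios and independent Markov sensors on which the exponent $\alpha\epsilon^*$ requires $\Omega(K\log^2(N/K))$ bits. Its alphabet has $O(K\log^3N)$ symbols. With composite scenarios and binary sensors, this many bits can be needed merely to make the error vanish (Theorem V.4 and Corollary V.5).

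Section II reviews related work and Section III sets up the problem. Section IV presents the protocols and Section V the lower bound. Section VI concludes. Technical proofs are in the Appendices.

*Notational Conventions:* We write $\log$ for the binary and $\ln$ for the natural logarithm, and $a^+=\max\{a,0\}$. The density of a set $D$ in its finite ambient space is $\mu(D)$. Constants in $O$, $\Omega$, and $\Theta$ are absolute.

## II. RELATED WORK

Localization by $N-1$ pairwise tests, with sensors placed to protect the worst pair, was developed in [2], [3] and extended to Markov observations in [1]. Decentralized testing of many hypotheses has also been studied as the number of sensors grows [4]. In that regime, Zhu and Chen [5] reach the centralized exponent with $N-1$ runs of a quantized consensus algorithm. The quantized learning rule of Mitra et al. [6] sends at least one bit per hypothesis at every step. We instead let the observation window grow and seek a total budget that is polylogarithmic in $N$.

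For two parties, finding a candidate that wins all its comparisons is equivalent to the clique versus independent set problem [7]. The elimination method of [8], [9] solves that problem with $O(\log^2N)$ bits. Theorem IV.1 is a direct $K$-party adaptation of this method. Theorem IV.2 needs a new, weighted form of it, because the evidence against a scenario may be spread over all sensors.

Two-party lower bounds of order $\log^2N$, up to powers of $\log\log N$, were proved in [10], [11]. Pabbaraju [12] recently obtained $\Omega(\log^2N)$. This is the closest earlier result, and it gives our order of growth when $K$ is bounded. Multiparty determinism and nondeterminism are compared in [13], and the limits of two-party reductions are studied in [14]. We know of no earlier bound of order $K\log^2N$ for our problem. Splitting the sensors into two teams cannot give one, since two teams can always attain $\epsilon^*$ with $O(\log^2N)$ bits.

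Our construction borrows three ideas from [12]:

- arranging the candidates in groups;
- separating two groups by a first-occurrence rule with geometric tails;
- testing a cover on diagonal inputs by a spectral argument.

We use a different rule and a different spectral estimate, one that can be multiplied over any number of sensors. We then keep only a small sample of the candidates. That sample is a hitting set for combinatorial rectangles in the sense of [15].

## III. PROBLEM FORMULATION

There are $N\ge2$ scenarios $L_1,\dots,L_N$ and $K\ge2$ deployed sensors. Scenario $L_j$ has a finite, nonempty set $\Omega_j$ of parametrizations. These sets are disjoint, and $W=\sum_j|\Omega_j|$. Two parametrizations are *rivals* if they belong to different scenarios.

Under parametrization $\theta$, sensor $k$ observes $n$ steps of a Markov chain on a finite alphabet $\Sigma$. The chain has a known initial state and a positive transition matrix $\mathbf\Pi^k_\theta$. Let $P^k_\theta$ be the resulting law on $\Sigma^n$. The sensors are *independent* if their joint law under each $\theta$ is $\prod_kP^k_\theta$. The scenarios are *simple* if $|\Omega_j|=1$ for all $j$.

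**Definition 1.** A *deterministic $b$-bit protocol* is a binary tree of depth at most $b$. At each internal node, a designated sensor broadcasts a bit computed from its own observations, and that bit selects the next node. Each leaf names a scenario. A *$b$-bit protocol* is a random choice of such a tree, made independently of the observations.

The protocol may depend on the model and on $n$. Let $P^{(e)}_n$ be its largest probability, over all $\theta$, of naming a wrong scenario. Its *exponent* is $\liminf_n-\frac1n\ln P^{(e)}_n$.

Our first benchmark comes from [1]. For a law $\mathbf Q$ on $\Sigma^2$ with equal marginals, put

$$
I^k_j(\mathbf Q)=\min_{\theta\in\Omega_j}\sum_{\sigma,\sigma'}\mathbf Q(\sigma,\sigma')\ln\frac{\mathbf Q(\sigma'|\sigma)}{\mathbf\Pi^k_\theta(\sigma,\sigma')}.
$$

As in [1], let $\lambda_{ijk}$ solve

$$
\lambda=\min\{I^k_i(\mathbf Q):I^k_j(\mathbf Q)-I^k_i(\mathbf Q)\le\lambda\}, \tag{1}
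$$

and set

$$
d_{ijk}=\max\{\lambda_{ijk},\lambda_{jik}\},\qquad \epsilon^*=\min_{i<j}\max_kd_{ijk}.
$$

By [1, Prop. V.4], sensor $k$ has a GLRT between $L_i$ and $L_j$ whose maximum error probability has exponent at least $d_{ijk}$. A minimizer in (1) has $I_i^k=\lambda$ and $I_j^k\le2\lambda$. Hence

$$
d_{ijk}\ge\tfrac13\min_{\mathbf Q}\big[I^k_i(\mathbf Q)+I^k_j(\mathbf Q)\big]. \tag{2}
$$

Our second benchmark applies to independent sensors. Define

$$
E_n=\min_{\text{rivals }u,v}\ \max_{0\le t\le1}\ \sum_{k=1}^K-\ln\sum_{\mathbf y\in\Sigma^n}P^k_u(\mathbf y)^tP^k_v(\mathbf y)^{1-t}. \tag{3}
$$

For two chains with positive transition matrices, the Chernoff information per sample converges to the best exponent of the maximum error probability [16], [17]. Applying this to each rival pair shows that $E^*=\lim_nE_n/n$ is the best exponent under unlimited communication. In particular, $E^*\ge\epsilon^*$. For identically distributed sensors, $E^*\ge K\epsilon^*$.

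## IV. SOURCE LOCALIZATION WITH FEW BITS

### A. Fusing pairwise decisions

A sensor can report the outcomes of many comparisons by naming one scenario that has won all of them. This leads to the following theorem, proved in Appendix A.

**Theorem IV.1** *Assign each pair of scenarios to a sensor, together with any test that selects a winner from that sensor's observations. Let $h=\lceil\log(\lceil(N-1)/K\rceil+1)\rceil$. There is a deterministic protocol with at most*

$$
\min\{N-1,\ Kh(h+1)/2\}
$$

*bits that outputs the scenario winning all its tests, whenever one exists. This budget suffices for the exponent $\epsilon^*$, under any dependence among the sensors.*

For $N=10^4$ and $K=10$, the budget falls from 9999 bits to at most 550.

### B. Approaching the centralized exponent

**Theorem IV.2** *Suppose the sensors are independent, and let $0<\gamma<1$. For every $n$ there is a deterministic protocol with at most $\lceil8K\ln(W/\gamma)\rceil\lceil\log(W+1)\rceil$ bits such that*

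$$
P^{(e)}_n\le W^{2K}e^{-(1-\gamma)E_n}.
$$

*Its exponent is at least $(1-\gamma)E^*$.*

The budget does not depend on $n$, on the alphabet, or on the transition probabilities. In the protocol, each sensor gives every parametrization a penalty for poor fit. The network maintains public lower bounds on these penalties and stops once all but one scenario are known to fit poorly. The proof is in Appendix B.

## V. LIMITS ON COMMUNICATION

### A. Disjoint subcubes that are hard to tell apart

Suppose for now that each sensor holds a binary string. A *box* is a product of $K$ sets of strings, one per sensor. A *subcube* is a box obtained by fixing some bits. The inputs that reach a given leaf of a deterministic protocol form a box. The next theorem is therefore a bound on communication.

**Theorem V.1** *Let $K,m\ge2$ and $N\ge2^{54m}K\log K$ be integers, and put $S=4Km^3+\lceil\log N\rceil$. There are pairwise disjoint subcubes $R_1,\dots,R_N$ of $(\{0,1\}^S)^K$ with the following property. Every cover of $(\{0,1\}^S)^K$ by boxes, each meeting at most one $R_j$, has more than $2^{Km^2/12}$ members.*

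We describe the construction here. Put $J=\lfloor K/2\rfloor$ and $p=16m$. In the complete graph on $\{0,\dots,Jm-1\}$, give the edge $\{u,v\}$ the color $u+v\bmod J$. Let $G_c$ be the set of edges of color $c$, and let $G_c(u)$ be those that contain $u$. Then $1\le|G_c(u)|\le m$.

Two sensors serve each color $c$. For every $e\in G_c$, the first holds a string $x_e\in\{0,1\}^p$ and the second holds $x'_e\in\{0,1\}^p$.

The pair $(x_e,x'_e)$ *splits at* a nonempty word $w$ if $w$ is the prefix of $x_e$ that ends at the first position where the two strings differ. This fixes the first $|w|$ bits of each string and nothing else. A pair splits at no more than one word. On the edge $\{u,v\}$ with $u<v$, words of odd length *favor* $u$ and words of even length *favor* $v$.

**Definition 2.** A *$(u,c)$-certificate* is a tuple $(w_e)_{e\in G_c(u)}$ of words favoring $u$, of total length at most $p$. A set $D\subseteq(\{0,1\}^p)^{G_c(u)}$ *supports* the certificate if there are $x,x'\in D$ such that $(x_e,x'_e)$ splits at $w_e$ for every $e\in G_c(u)$.

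There are at most $2^p$ choices for the lengths and at most $2^p$ for the bits. Each $(u,c)$ thus has at most $4^p$ certificates.

Let $\kappa=(\kappa_c)_c$ consist of one $(u,c)$-certificate for each color. It prescribes a word $w_e$ on every edge at $u$. Let $R(u,\kappa)$ be the subcube of inputs that split at all these words.

These subcubes are pairwise disjoint. Two different tuples for the same $u$ prescribe different words on some edge. Tuples for $u\ne v$ prescribe words whose lengths have different parity on the edge $\{u,v\}$.

The next two lemmas are proved in Appendix C.

**Lemma V.2** *For each $(u,c)$ there is a law $\nu_{u,c}$ on certificates such that every $D$ with $\mu(D)\ge2^{-m}$ supports a set of certificates of probability at least $\mu(D)^4$. If $\mu(D)>1-2^{-p}$, then $D$ supports every certificate.*

The bound $\mu(D)^4$ has no constant prefactor, so multiplying it over the $J$ colors costs nothing that grows with $J$. This lets us discard almost all of the exponentially many tuples $\kappa$.

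**Lemma V.3** *For each $u$ there is a set $H_u$ of at most $(1+\lceil\log J\rceil)2^{53m}$ tuples with the following property. Whenever sets $D_c\subseteq(\{0,1\}^p)^{G_c(u)}$ satisfy $\prod_c\mu(D_c)\ge2^{-m}$, some $\kappa\in H_u$ has $\kappa_c$ supported by $D_c$ for every $c$.*

Appendix D shows that the subcubes $R(u,\kappa)$ with $\kappa\in H_u$, after padding, satisfy Theorem V.1.

### B. Consequences for localization

The subcubes can be realized as release scenarios in two ways. The proof is in Appendix E.

**Theorem V.4** *Let $K,m,N,S$ be as in Theorem V.1.*

*(a) For every $\alpha>0$, there is an instance with $N$ simple scenarios, $K$ independent Markov sensors, $|\Sigma|=2S$, and $\epsilon^*>0$, on which every sequence of protocols with at most $Km^2/12$ bits has exponent less than $\alpha\epsilon^*$.*

*(b) There is an instance with $N$ composite scenarios, $K$ independent sensors with iid binary observations, and $\epsilon^*>0$, on which every protocol with at most $Km^2/12$ bits has $P_n^{(e)}\ge2^{-KS}$, for every $n$.*

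Together with Section IV, this determines the required budget.

**Corollary V.5** *Let $K\ge2$, and allow arbitrary finite alphabets.*

*(i) If $N\ge2K\log^2K$ and $0<\alpha\le1$, the least budget that suffices for the exponent $\alpha\epsilon^*$ on all instances is $\Theta(K\log^2(N/K))$.*

*(ii) If $N\ge K^2$ and $0<\alpha\le1-1/N$, the least budget that suffices for the exponent $\alpha E^*$ on all instances with simple scenarios and independent sensors is $\Theta(K\log^2N)$.*

*The constants do not depend on $\alpha$.*

*Proof:* The upper bounds follow from Theorem IV.1 and from Theorem IV.2 with $\gamma=1/N$.

For the lower bounds, take $m=\lfloor\frac1{54}\log\frac N{K\log K}\rfloor$. The ratio $N/(K\log K)$ is at least $\sqrt{N/K}$ in case (i) and at least $\sqrt N/\log\sqrt N$ in case (ii). If $m\ge2$, apply Theorem V.4(a), using $E^*\ge\epsilon^*$ for (ii). If $m<2$, the hypotheses bound $N$ and $K$ by absolute constants. It then suffices that a positive exponent requires at least one bit. ∎

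## VI. CONCLUSIONS

For $N\ge2K\log^2K$, the $N-1$ bits of the sequential GLRT can be reduced to order $K\log^2(N/K)$, and in the worst case no further. For simple scenarios, independent sensors, and $N\ge K^2$, an arbitrarily small fraction of the distributed guarantee costs the same order of bits as nearly all of the centralized exponent.

The hard instances are combinatorial and do not come from a dispersion model. Their constants have not been optimized. We have not determined the cost for $N<2K\log^2K$ or under a constraint on the expected number of bits. Our protocols also rely on broadcast, and the optimal dependence on $K$ over point-to-point links remains open.

## APPENDIX A
## PROOF OF THEOREM IV.1

The protocol maintains a public set $U$, which initially contains all scenarios. While $r=|U|-1\ge1$, it performs the following step with $q=\lceil r/K\rceil$.

Each $i\in U$ has $r$ tests within $U$, so some sensor holds at least $q$ of them. Associate $i$ with one such sensor. Some sensor $k$ is associated with at least $q$ scenarios, and we let $A$ consist of exactly $q$ of these. All these choices use only public information.

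Sensor $k$ now names a member of $A$ that wins all its tests held by $k$ within $U$, or reports that there is none. In the first case, delete the opponents in those tests. In the second, delete $A$. Either way, between $q$ and $r$ scenarios are deleted, and each of them has lost a test. A scenario that wins all its tests is therefore the final survivor.

The step costs $s=\lceil\log(q+1)\rceil\le q$ bits, so the total is at most $N-1$. A step costs exactly $s$ bits only when

$$
K(2^{s-1}-1)<r\le K(2^s-1).
$$

This range contains $K2^{s-1}$ integers, and each such step lowers $r$ by at least $2^{s-1}$. Thus at most $K$ steps cost $s$ bits. Summing over $s=1,\dots,h$ gives $Kh(h+1)/2$.

Finally, assign each pair to a sensor maximizing $d_{ijk}$, and use the GLRT of [1]. An error requires the true scenario to lose one of its $N-1$ tests. The union bound gives exponent at least $\epsilon^*$. ∎

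## APPENDIX B
## PROOF OF THEOREM IV.2

Write $E=E_n$. The claim is trivial if $E=0$, so assume $E>0$.

*Penalties.* For each unordered rival pair $\{u,v\}$, fix a maximizing $t$ in (3). Let $c_k(u,v)$ be the $k$th summand at that $t$, so that $\sum_kc_k(u,v)\ge E$. Then

$$
e^{c_k(u,v)}(P_u^k)^t(P_v^k)^{1-t}
$$

is a probability law. As in universal coding [18], let $\hat P^k$ be the pointwise maximum of these laws and all the laws $P_u^k$. There are at most $W^2$ laws in total, so $\sum_{\mathbf y}\hat P^k(\mathbf y)\le W^2$.

On observing $\mathbf y$, sensor $k$ computes $f_k(u)=\ln(\hat P^k(\mathbf y)/P^k_u(\mathbf y))$ for every $u$. By construction, for all observations,

$$
f_k(u)\ge0,\qquad tf_k(u)+(1-t)f_k(v)\ge c_k(u,v). \tag{4}
$$

Under $\theta$, independence gives $\mathbf E_\theta\exp\sum_kf_k(\theta)\le W^{2K}$. By Markov's inequality, the event

$$
\sum_kf_k(\theta)\le(1-\gamma)E \tag{5}
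$$

fails with probability at most $W^{2K}e^{-(1-\gamma)E}$. It suffices to output the scenario of $\theta$ whenever (5) holds.

*Public state.* The protocol maintains numbers $\ell_k(u)\le f_k(u)$, initially zero, with nonnegative *slacks* $s(u)=E-\sum_k\ell_k(u)$. Put

$$
\Phi=\sum_{\text{rival pairs }\{u,v\}}s(u)s(v).
$$

If $\Phi=0$, the protocol stops. Otherwise, we show that one message multiplies $\Phi$ by at most $1-1/(4K)$. The step involves only parametrizations with positive slack.

Sensor $k$ knows $g_k(u)=(f_k(u)-\ell_k(u))/s(u)\ge0$. For rivals $u,v$, every sensor can compute

$$
a_k(u,v)=\frac{\big(c_k(u,v)-t\ell_k(u)-(1-t)\ell_k(v)\big)^+}{t\,s(u)+(1-t)s(v)}.
$$

Since $\sum_kc_k(u,v)\ge E$, we have $\sum_ka_k(u,v)\ge1$. By (4), a convex combination of $g_k(u)$ and $g_k(v)$ is at least $a_k(u,v)$. The normalized numbers $\rho_k=a_k/\sum_{k'}a_{k'}$ therefore satisfy

$$
\sum_k\rho_k(u,v)=1,\qquad\max\{g_k(u),g_k(v)\}\ge\rho_k(u,v). \tag{6}
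$$

For $u,v$ in the same scenario, set $\rho_k(u,v)=0$.

*Choice of the speaker.* Define a probability law by

$$
\pi(u)=\frac{s(u)}{2\Phi}\sum_{v\text{ rival of }u}s(v).
$$

A rival pair has at most one member in any given scenario, so each scenario has $\pi$-mass at most $1/2$. Two independent draws from $\pi$ are thus rivals with probability at least $1/2$. By (6), the network can publicly choose a sensor $k$ with

$$
\sum_v\pi(v)r(v)\ge\frac1{2K},\qquad\text{where } r(v)=\sum_u\pi(u)\rho_k(u,v).
$$

*The message.* Put $\tau(v)=(r(v)-\frac1{4K})^+$. Sensor $k$ names some $v$ with $g_k(v)<\tau(v)$, or reports that there is none. This takes $\lceil\log(W+1)\rceil$ bits. Either answer yields a public function $\xi$ with

$$
0\le\xi(u)\le\min\{1,g_k(u)\},\qquad\sum_u\pi(u)\xi(u)\ge\frac1{4K}. \tag{7}
$$

If no $v$ is named, take $\xi=\tau$. Then (7) follows from the choice of $k$.

If $v$ is named, then $\tau(v)>0$, and we take $\xi(u)=(\rho_k(u,v)-\tau(v))^+$. Whenever $\xi(u)>0$, we have $\rho_k(u,v)>\tau(v)>g_k(v)$. By (6), this forces $g_k(u)\ge\rho_k(u,v)\ge\xi(u)$. Moreover, $\sum_u\pi(u)\xi(u)\ge r(v)-\tau(v)=1/(4K)$.

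*The update.* Increase $\ell_k(u)$ by $\xi(u)s(u)$. By (7), this preserves $\ell_k\le f_k$ and replaces $s(u)$ by $(1-\xi(u))s(u)\ge0$. Since $(1-a)(1-a')\le1-(a+a')/2$ on $[0,1]^2$, the new potential is at most

$$
\Phi\Big(1-\sum_u\pi(u)\xi(u)\Big)\le\Phi\Big(1-\frac1{4K}\Big).
$$

*The decision.* Initially $\Phi\le W^2E^2/2$. After at most $\lceil8K\ln(W/\gamma)\rceil$ messages, $\Phi\le\gamma^2E^2/2$. Output the scenario of a parametrization $v$ with the largest slack. Under (5), we have $s(v)\ge s(\theta)\ge\gamma E$. If $v$ and $\theta$ were rivals, then $\Phi\ge\gamma^2E^2$, a contradiction. ∎

## APPENDIX C
## PROOFS OF LEMMAS V.2 AND V.3

*Proof of Lemma V.2:* Independently for each $e\in G_c(u)$, draw $r_e\ge1$ with $\mathbf P[r_e=r]=2^{-r}$. Let $t_e$ be whichever of $2r_e-1$ and $2r_e$ is a length favoring $u$. Form $z_e\in\{0,1\}^p$ with zeros before position $t_e$, a one at position $t_e$, and independent fair bits afterward. If $t_e>p$, then $z_e=0$. Draw $x$ uniformly and independently, and set $x'=x\oplus z$.

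Let $F\subseteq\{1,\dots,p\}$ be nonempty, with largest element $a$. The sign $(-1)^{\sum_{i\in F}z_e(i)}$ equals $1$ if $t_e>a$ and $-1$ if $t_e=a$. It has conditional mean zero if $t_e<a$. Its expectation is therefore

$$
\mathbf P[t_e>a]-\mathbf P[t_e=a].
$$

This is nonnegative, because the two terms are equal when $a$ is a possible value of $t_e$, and otherwise the second vanishes. By independence across edges, $\mathbf E\chi(z)\ge0$ for every character $\chi$ of the whole binary cube. Expanding the indicator of $D$ in characters gives

$$
\mathbf P[x\in D,\ x'\in D]=\sum_\chi\widehat{\mathbf 1_D}(\chi)^2\,\mathbf E\chi(z)\ge\mu(D)^2. \tag{8}
$$

Let $\eta=\mathbf P[\sum_et_e>p]$. There are at most $m$ edges, and $\mathbf E(3/2)^{r_e}=3$. Hence

$$
\eta\le\mathbf P\Big[\sum_er_e>8m\Big]\le3^m(2/3)^{8m}\le8^{-m}.
$$

On the event $\sum_et_e\le p$, the words at which $x$ and $x'$ split form a certificate. Let $\nu_{u,c}$ be its conditional law, which does not depend on $D$.

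Write $\mu=\mu(D)$. By (8), the supported certificates have probability at least $(\mu^2-\eta)/(1-\eta)$. If $\mu\ge2^{-m}$, then $\mu^2\ge2\eta$, so

$$
\mu^2-\eta-(1-\eta)\mu^4=(1-\mu^2)\big(\mu^2-\eta(1+\mu^2)\big)\ge0.
$$

This proves the first claim.

For the second claim, a certificate requires $x$ and $x'$ to lie in two prescribed sets, each of density at least $2^{-p}$. A set of density greater than $1-2^{-p}$ meets both. ∎

*Proof of Lemma V.3:* Suppose $\prod_c\mu(D_c)\ge2^{-m}$, and let $T_c$ be the set of certificates supported by $D_c$. Each $\mu(D_c)$ is at least $2^{-m}$. By Lemma V.2, a tuple drawn from $\prod_c\nu_{u,c}$ lies in $\prod_cT_c$ with probability at least $2^{-4m}$.

We next count the possible products $\prod_cT_c$. Suppose $T_c$ omits some certificate for exactly $r$ colors. By the second claim of Lemma V.2,

$$
2^{-m}\le(1-2^{-p})^r\le2^{-r2^{-p}},
$$

so $r\le m2^p$. The product is thus determined by a list of $m2^p$ pairs $(c,T_c)$, with repetitions allowed. The binary logarithm of the number of such lists is at most

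$$
m2^p(4^p+\log J)\le\Lambda,\qquad\text{where }\Lambda=(1+\lceil\log J\rceil)2^{49m}.
$$

Draw $2^{4m}\Lambda$ tuples independently. The probability that some possible product contains none of them is at most $2^\Lambda e^{-\Lambda}<1$. Let $H_u$ be the set of tuples in a successful draw. ∎

## APPENDIX D
## PROOF OF THEOREM V.1

Retain the subcubes $R(u,\kappa)$ with $\kappa\in H_u$. Since $J(1+\lceil\log J\rceil)\le\frac K2(1+\log K)\le K\log K$, their number is at most

$$
Jm\,(1+\lceil\log J\rceil)\,2^{53m}\le2^{54m}K\log K\le N.
$$

Consider a cover of the input space by $C$ boxes, each meeting at most one retained subcube. Call an input *diagonal* if $x_e=x'_e$ for all $e$. Some box $B=\prod_c(A_c\times A'_c)$ of the cover contains at least a fraction $1/C$ of the diagonal inputs. With $D_c=A_c\cap A'_c$, this says $\prod_c\mu(D_c)\ge1/C$.

Let $D_{c,u}$ be the projection of $D_c$ onto the edges in $G_c(u)$. Shearer's inequality [19] states that if every coordinate belongs to exactly two members of a family of coordinate sets, then the product of the sizes of the corresponding projections of a finite set $D$ is at least $|D|^2$. Each edge has two endpoints. Dividing by the sizes of the ambient spaces gives

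$$
\prod_u\mu(D_{c,u})\ge\mu(D_c)^2.
$$

The numbers $\beta_u=\prod_c\mu(D_{c,u})\le1$ therefore satisfy $\prod_u\beta_u\ge C^{-2}$.

Suppose $\beta_u\ge2^{-m}$. Lemma V.3 gives $\kappa\in H_u$ such that $D_{c,u}$ supports $\kappa_c$ for every $c$. For each color, extend the two supporting points to points of $D_c$. As $D_c\subseteq A_c\cap A'_c$, these points together form an input in $B\cap R(u,\kappa)$.

Since $B$ meets at most one retained subcube, $\beta_u<2^{-m}$ for at least $Jm-1$ vertices. Using $Jm\ge2$ and $J\ge K/3$, we obtain

$$
\log C>\frac{m(Jm-1)}2\ge\frac{Jm^2}4\ge\frac{Km^2}{12}.
$$

It remains to pad the construction. Each sensor holds $p|G_c|\le8Jm^3\le4Km^3$ bits. Extend all strings to length $S$, adding a further sensor if $K$ is odd. In the retained subcubes, fix every new bit to zero. Bring the number of subcubes up to $N$ by adding subcubes that fix the last $\lceil\log N\rceil$ bits of the first sensor to distinct nonzero patterns.

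The family remains pairwise disjoint. Restricting a cover to the inputs whose new bits are all zero gives a cover of the original space, so the bound persists. ∎

## APPENDIX E
## PROOF OF THEOREM V.4

Take the subcubes $R_j=\prod_kR_j^k$ of Theorem V.1. Consider the task in which sensor $k$ holds $x^k\in\{0,1\}^S$, and the output must be $j$ whenever $\mathbf x=(x^1,\dots,x^K)\in R_j$.

If a deterministic protocol always succeeds, its leaves give a cover by boxes, each meeting at most one $R_j$. Every deterministic protocol with at most $Km^2/12$ bits therefore fails somewhere on $\bigcup_jR_j$. This union has at most $2^{KS}$ points, so averaging gives the following fact.

> $(\ast)$ Every protocol with at most $Km^2/12$ bits fails with probability at least $2^{-KS}$ on some $\mathbf x\in\bigcup_jR_j$.

*Part (a).* Index bit positions by $\mathbb Z_S$. Let $\Sigma=\mathbb Z_S\times\{0,1\}$, with initial state $(0,0)$, and fix $0<\delta\le1/2$. Under $L_j$, the sensors evolve independently, and sensor $k$ moves from state $(a,\cdot)$ as follows.

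- With probability $\delta$, it jumps to a uniformly random state.
- Otherwise, it moves to $(a+1,z)$. If $R_j^k$ fixes bit $a+1$, then $z$ is the fixed value. If not, $z$ is a fair bit.

All transition probabilities are positive. Call a transition *irregular for $L_j$* if it can occur only through a jump. Such a transition has probability at most $\delta$.

For $i\ne j$, the disjoint subcubes $R_i$ and $R_j$ fix some bit to opposite values, say bit $a$ of sensor $k$. At that sensor, every transition into position $a$ is irregular for $L_i$ or for $L_j$. So is every transition that does not advance the position by one. Every directed cycle of states therefore contains a transition that is irregular for one of the two scenarios.

A law $\mathbf Q$ with equal marginals is a mixture of uniform laws on simple directed cycles, each of length at most $2S$. It thus gives mass at least $1/(2S)$ to these irregular transitions. Its conditional entropy is at most $\ln(2S)$, so

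$$
I_i^k(\mathbf Q)+I_j^k(\mathbf Q)\ge\frac{\ln(1/\delta)}{2S}-2\ln(2S).
$$

By (2), $\epsilon^*\to\infty$ as $\delta\to0$.

Now encode $x^k$ as the trajectory whose state at time $t$ is $(t\bmod S,\ x^k(t\bmod S))$. Running a localization protocol on these trajectories gives a protocol for the subcube task. By $(\ast)$, it fails with probability at least $2^{-KS}$ on some $\mathbf x\in R_j$. Under $L_j$, every step of each trajectory encoding this $\mathbf x$ has probability at least $(1-\delta)/2\ge1/4$. Hence

$$
P^{(e)}_n\ge2^{-KS}\,4^{-Kn}.
$$

The exponent is at most $K\ln4$, whatever the value of $\delta$. Choose $\delta$ small enough that $\alpha\epsilon^*>K\ln4$.

*Part (b).* Fix an injection $\phi:\{0,1\}^S\to(0,1)$, and let $\Omega_j=R_j$. Under $\theta=\mathbf x$, the sensors are independent and sensor $k$ observes iid Bernoulli$(\phi(x^k))$ symbols.

For $i\ne j$, some sensor $k$ has $R_i^k\cap R_j^k=\emptyset$. The function $I_j^k$ vanishes only at the laws of two iid Bernoulli$(\phi(x))$ symbols with $x\in R_j^k$. Thus $I_i^k$ and $I_j^k$ have no common zero. Continuity, compactness, and (2) give $\epsilon^*>0$.

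A sensor holding $x^k$ can simulate its own observations. Any localization protocol therefore gives a randomized protocol for the subcube task with the same budget. By $(\ast)$, $P^{(e)}_n\ge2^{-KS}$ for every $n$. ∎

## REFERENCES

[1] R. T. Locke and I. Ch. Paschalidis, "Model-free stochastic localization of CBRN releases," *IEEE Trans. Signal Processing*, 2013.

[2] S. Ray, W. Lai, and I. Ch. Paschalidis, "Statistical location detection with sensor networks," *IEEE Trans. Information Theory*, vol. 52, no. 6, 2006.

[3] I. Ch. Paschalidis and D. Guo, "Robust and distributed stochastic localization in sensor networks: Theory and experimental results," *ACM Trans. Sensor Networks*, vol. 5, no. 4, 2009.

[4] J. N. Tsitsiklis, "Decentralized detection by a large number of sensors," *Math. Control, Signals, and Systems*, vol. 1, 1988.

[5] S. Zhu and B. Chen, "Distributed detection in ad hoc networks through quantized consensus," arXiv:1612.01904.

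[6] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, "Distributed inference with sparse and quantized communication," arXiv:2004.01302.

[7] N. S. Mande, M. Paraashar, S. Sanyal, and N. Saurabh, "On the communication complexity of finding a king in a tournament," arXiv:2402.14751.

[8] A. V. Aho, J. D. Ullman, and M. Yannakakis, "On notions of information transfer in VLSI circuits," in *Proc. STOC*, 1983.

[9] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Computer and System Sciences*, vol. 43, 1991.

[10] M. Göös, T. Pitassi, and T. Watson, "Deterministic communication vs. partition number," *SIAM J. Computing*, vol. 47, 2018.

[11] K. Balodis, S. Ben-David, M. Göös, S. Jain, and R. Kothari, "Unambiguous DNFs and Alon–Saks–Seymour," in *Proc. FOCS*, 2021.

[12] C. Pabbaraju, "Optimal unambiguous DNFs and Alon–Saks–Seymour," arXiv:2608.02533, 2026.

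[13] D. Dolev and T. Feder, "Determinism vs. nondeterminism in multiparty communication complexity," *SIAM J. Computing*, vol. 21, 1992.

[14] J. Draisma, E. Kushilevitz, and E. Weinreb, "Partition arguments in multiparty communication complexity," arXiv:0909.5684.

[15] N. Linial, M. Luby, M. Saks, and D. Zuckerman, "Efficient construction of a small hitting set for combinatorial rectangles in high dimension," *Combinatorica*, vol. 17, 1997.

[16] L. H. Koopmans, "Asymptotic rate of discrimination for Markov processes," *Ann. Mathematical Statistics*, vol. 31, 1960.

[17] S. Natarajan, "Large deviations, hypotheses testing, and source coding for finite Markov chains," *IEEE Trans. Information Theory*, vol. 31, 1985.

[18] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Problems of Information Transmission*, vol. 23, 1987.

[19] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combinatorial Theory, Ser. A*, vol. 43, 1986.
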